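# Erasure Entropy Determines the Rate Exponent of Robust Active Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sampling speeds up regression for some function classes and not for others. Castro, Willett and Nowak attributed the difference to the spatial concentration of complexity. We turn this explanation into a necessary and sufficient condition. It holds for every class of bounded functions observed in Gaussian noise, and for strategies that are robust in two senses: they satisfy an oracle inequality, and they remain accurate when confined to, and evaluated on, a subregion or a random finite set of sensors.

Let $H(\varepsilon,v)$ be the $L_2$ metric entropy of the class when each approximant may be left undefined on a set of measure $v$. If $\sup_v vH(\varepsilon,v)$ has growth exponent $\rho_*$, then the best robust rate exponent, capped at the parametric value one, is $2/(2+\rho_*)$. The main step is a converse that extracts such approximants from arbitrary active strategies. For classes of indicator functions, the converse needs no oracle inequality and loses only logarithms. We also show that it can fail if accuracy is required only on the full domain.

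## 1 Introduction

For regression from independent samples, one number governs the rate of convergence. If the $L_2$ entropy of the class grows like $\varepsilon^{-\rho}$, the squared error decays like $n^{-2/(2+\rho)}$ [3, 18]. This paper asks what replaces the entropy when the sample points are chosen adaptively.

Castro, Willett and Nowak [6] showed that adaptivity does not improve the rate for Hölder functions, but does for piecewise constant functions with cusp-free boundaries. They explained the contrast by observing that the complexity of a piecewise constant function is concentrated in a small region. Gains were also found for boundary fragments [15], fault lines [10] and functions with detectable irregularities [5]. These results concern particular classes. They do not say whether concentration is necessary for a gain, or how it should be measured.

The general theory of active learning, mostly developed for classification, does not settle this either. Bounds based on the splitting index [7], the disagreement coefficient [11] or the star number [12] leave gaps that can be as large as the dimension or the entropy of the class. Price and Zhou [16] compete with the best strategy up to a factor equal to the entropy, and show that removing this factor is NP-hard. For a nonparametric class the factor is a power of $1/\varepsilon$, so it obscures the exponent.

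One obstacle is that a class may store a description of the whole function in a small region, where an active learner can read it cheaply (compare the examples in [2, 16]). Such a gain disappears if those sensors are missing. We therefore ask for strategies that tolerate approximation error and work on every *layout* of sensors, including subregions and random finite networks. These requirements leave the passive exponent unchanged, as well as the active exponents of the classes studied in [6].

Under these requirements, and for exponents up to the parametric value one, we obtain a complete answer. The entropy is replaced by

$$K(\varepsilon)=\sup_{0<v\le1}v\,H(\varepsilon,v),$$

where $H(\varepsilon,v)$ is the entropy when a set of measure $v$, depending on the function, may be erased. The consequences include the following.

- For classes of polynomial entropy, robust active learning has a better exponent than independent sampling if and only if erasing a polynomially small set lowers the entropy exponent.
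- Any robustly attainable exponent up to one can be approached by a multi-step version of the preview and refinement scheme of [6].
- Robust exponents are preserved by Lipschitz combinations of classes, such as sums and products.

The main contribution is the converse, which says that robust active strategies must contain short partial descriptions of the functions they learn. Its proof uses a leave-one-out argument, a device familiar from [13], and runs the strategy on a default response, as in many lower bounds, including those of [16].

The opposite direction, sampling where a predictor abstains, goes back to [8, 19]. The equivalences between abstention and active learning in [8, 9] concern particular disagreement-based learners, whereas our converse covers all strategies. A different link between pool-based learning and lossy compression is studied in [17].

Section 2 sets up the problem. Section 3 states the converse. Section 4 gives the matching strategy, the optimal exponent and examples. Section 5 discusses what remains open. Proofs are in the appendices.

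## 2 Problem Statement

Let $\mu$ be a Borel probability measure on a Polish space $\mathcal X$, and let $\|\cdot\|$ be the $L_2(\mu)$ norm. All functions are Borel and take values in $[0,1]$. The class $\mathcal F$ is an arbitrary nonempty set of such functions. The regression function $t$ need not belong to $\mathcal F$. Unless stated otherwise, $C$ denotes a constant depending only on the noise level.

**Definition 1.** A **layout** is a random Borel measure $\nu$ on $\mathcal X$ with $\nu(\mathcal X)\le1$ and $\mathbb E\,\nu(A)\le\mu(A)$ for every Borel set $A$. The **basic layouts** are $\nu=\mu$ and

$$\nu_{B,m}=\frac{\mu(B)}m\sum_{i=1}^m\delta_{U_i},\qquad U_1,\dots,U_m\ \text{i.i.d. from }\mu(\cdot\mid B),$$

where $\mu(B)>0$ and $m\ge1$.

The model of [6] is the single layout $\nu=\mu$ on the unit cube. The layout $\nu_{B,m}$ is a network of $m$ sensors scattered over $B$. Randomly shifted pixel grids are also layouts. We assume the following.

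**(A1)** The learner sees $\nu$, whose law does not depend on $t$, and makes at most $n$ observations $Y_i=t(X_i)+W_i$.

**(A2)** The $W_i$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$ known, and are independent of $\nu$ and of the learner's randomization.

**(A3)** Each $X_i$ lies in the support of $\nu$ and is a measurable, possibly randomized, function of $\nu$ and the earlier observations. Points may be repeated.

An estimate $\hat t$ has risk $\mathbb E\|\hat t-t\|_\nu^2$, where $\|\cdot\|_\nu$ is the $L_2(\nu)$ norm and the expectation includes $\nu$.

**Definition 2.** For $\kappa\ge1$, let

$$R_n(\mathcal F,\kappa)=\sup_{\text{layouts}}\ \inf_{\text{strategies}}\ \sup_t\Big\{\mathbb E\|\hat t-t\|_\nu^2-\kappa\inf_{f\in\mathcal F}\|t-f\|^2\Big\}.$$

Let $R_n^0\le R_n$ be the same quantity with basic layouts only. The **robust active exponent** is

$$a(\mathcal F)=\sup\{a\in[0,1]:\ R_n(\mathcal F,\kappa)=O(n^{-a})\text{ for some }\kappa\}.$$

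**Definition 3.** An **$(\varepsilon,v)$-cover** of $\mathcal F$ is a family of pairs $(S,g)$, each with $\mu(\mathcal X\setminus S)\le v$, such that every $f\in\mathcal F$ satisfies $\int_S(f-g)^2d\mu\le\varepsilon^2$ for some member. The **erasure entropy** $H(\varepsilon,v)$ is the logarithm of the least size of such a family.

Thus $H(\varepsilon)=H(\varepsilon,0)$ is the usual metric entropy. With $K(\varepsilon)=\sup_{0<v\le 1}vH(\varepsilon,v)$, define

$$\rho=\limsup_{\varepsilon\to0}\frac{\log(1+H(\varepsilon))}{\log(1/\varepsilon)},\qquad \rho_*=\limsup_{\varepsilon\to0}\frac{\log(1+K(\varepsilon))}{\log(1/\varepsilon)} .$$

Both may be infinite, and we read $2/\infty$ as $0$. Filling erased sets with zero gives $H(2\varepsilon)\le H(\varepsilon,\varepsilon^2)\le K(\varepsilon)/\varepsilon^2$. Hence $\rho-2\le\rho_*\le\rho$.

## 3 Fundamental Limits

### 3.1 Passive Learning

In this paper, passive learning means that the $X_i$ are drawn independently from the normalized layout. We use the following classical bound [1], which is also [6, Theorem 7 and Corollary 1] with a constant penalty. Given $N$ independent points from a distribution $P$, least squares over a finite set $G$ satisfies

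$$\mathbb E\|\hat g-t\|_P^2\le C\min_{g\in G}\|g-t\|_P^2+C\,\frac{1+\log|G|}{N}.\tag{1}$$

Applying (1) to an $\varepsilon$-net, conditionally on $\nu$, shows that the passive analogue of $a(\mathcal F)$ is at least $2/(2+\rho)$.

The reverse inequality is also classical [3, 18]. Suppose that the passive risk over $\mathcal F$ is $O(n^{-a})$ for $\nu=\mu$, with $0<a\le1$. Fano's inequality with $n\asymp\delta^{-2/a}$ bounds the log-size of any $\delta/2$-separated subset of $\mathcal F$ in a ball of radius $\delta$ by $O(\delta^{2-2/a})$. Summing over dyadic $\delta$ gives $\rho\le2/a-2$. The passive exponent is therefore $2/(2+\rho)$.

### 3.2 Active Learning

**Theorem 1 (Converse).** *Let $\kappa\ge1$, $M\ge2$ and $0<\varepsilon<1$. Suppose that*

$$R^0_{\lfloor M/\delta^2\rfloor}(\mathcal F,\kappa)<\delta^2\qquad\text{for all }\delta\in[\varepsilon,1].$$

*For an integer $L\ge1$, put $r=\max\{\varepsilon^{-1/L},(100\kappa)^L\}$. Then*

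$$K(r^2\varepsilon)\le C\,r^6M\log M .$$

A suitable $L$ gives $r\le100\kappa\exp\sqrt{\log(1/\varepsilon)\log(100\kappa)}$. For fixed $\kappa$, the loss is thus smaller than any power of $1/\varepsilon$.

The idea is to run a good strategy on a network too large for it to examine. It must then predict the value at most sensors from the values at the others. If a decoder already has a rough approximation, those other values can be transmitted cheaply. The decoder can then simulate the strategy with one extra sensor placed at any point $x$. Where the simulated strategy asks for many observations at $x$, the decoder erases $x$. Elsewhere it obtains a better approximation. For real-valued functions this must be done one amplitude scale at a time, and the oracle inequality allows the finer scales to be rounded away.

For indicator functions there is only one amplitude.

**Theorem 2.** *Let $\mathcal F$ consist of $\{0,1\}$-valued functions, and let $M\ge2$ and $0<\varepsilon\le1/2$. Suppose that, for every $\delta\in[\varepsilon,1]$ and every basic layout, some strategy with at most $M/\delta^2$ observations has risk at most $\delta^2$ for all $t\in\mathcal F$. Then*

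$$K(18\varepsilon)\le CM\log^3(M/\varepsilon).$$

Theorems 1 and 2 are proved in Appendices B and C, using a lemma from Appendix A.

## 4 Learning Strategies

### 4.1 A Multi-Step Strategy

The strategy keeps a region of unresolved points. At each step it samples this region, selects a partial function, and passes the erased part to the next step. The loss of a partial function is estimated by observing many points a few times and a few points many times. A related trade-off is studied in [14].

Fix $n\ge3$, an integer $1\le J\le n$, and $\varepsilon>0$ with $K=K(\varepsilon)<\infty$. Put $\theta=n^{-1/J}$, and let $\mathcal G_j$ be a smallest $(\varepsilon,\theta^j)$-cover. Let $q=\lceil24\sigma^2\log n\rceil$, and let $I$ be the largest positive integer with $JIq4^I\le n$. If there is none, output zero. Set

$$\lambda=64\cdot4^{-I}(K+2\log n+1)/\theta .$$

Start from $A_0=\mathcal X$. For $j=1,\dots,J$, as long as $\nu(A_{j-1})>0$, do the following.

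**Sampling.** For each $i=1,\dots,I$, draw $4^{I-i}$ independent points of *type* $i$ from $\nu(\cdot\mid A_{j-1})$. Observe each of them $q4^i$ times, and record the average $\bar Y$.

**Selection.** Let $Z_j(S,g)$ count the points $x\in S$ drawn in this step for which $|\bar Y-g(x)|>2^{-i}$, where $i$ is the type of $x$. Choose $(S_j,g_j)\in\mathcal G_j$ to minimize

$$32\cdot4^{-I}\nu(A_{j-1})\,Z_j(S,g)+\lambda\theta^{-j}\nu(A_{j-1}\setminus S).$$

**Refinement.** Set $\hat t=g_j$ on $A_{j-1}\cap S_j$, and let $A_j=A_{j-1}\setminus S_j$.

Finally, set $\hat t=0$ on the remaining region.

**Theorem 3.** *For every layout and every $t$, this strategy uses at most $n$ observations and satisfies*

$$\mathbb E\|\hat t-t\|_\nu^2\le768J\Big(\inf_{f\in\mathcal F}\|t-f\|^2+\varepsilon^2\Big)+CJ^2n^{1/J}\,\frac{(K(\varepsilon)+\log n)\log^2n}{n}.$$

The proof is in Appendix D. With $J=\lceil\log n\rceil$, the risk for $t\in\mathcal F$ is at most $\varepsilon^2+(1+K(\varepsilon))/n$ times a power of $\log n$.

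### 4.2 The Optimal Exponent

**Theorem 4 (Main Theorem).** *For every class $\mathcal F$ of $[0,1]$-valued functions,*

$$a(\mathcal F)=\frac2{2+\rho_*}.$$

*Every smaller exponent is attained by the strategy of Section 4.1 with a fixed number of steps. The exponent is unchanged if only basic layouts are considered. For $\{0,1\}$-valued classes, it is also unchanged if $t$ is restricted to $\mathcal F$.*

*Proof.* Let $\rho_*<\rho'<\infty$, and apply Theorem 3 with $\varepsilon=n^{-1/(2+\rho')}$. This gives

$$R_n(\mathcal F,768J)=O\big(n^{-2/(2+\rho')+1/J}\log^3n\big).$$

Since $J$ and $\rho'$ are arbitrary, $a(\mathcal F)\ge2/(2+\rho_*)$.

Conversely, suppose that $R_n^0(\mathcal F,\kappa)\le C_0n^{-a}$ with $0<a\le1$. The hypothesis of Theorem 1 holds with $M=(C_0^{1/a}+2)\varepsilon^{2-2/a}$. Fix $L\ge3$. For small $\varepsilon$ we have $r=\varepsilon^{-1/L}$, so

$$K(\varepsilon^{1-2/L})=O\big(\varepsilon^{2-2/a-6/L}\log(1/\varepsilon)\big).$$

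Letting $\varepsilon\to0$ and then $L\to\infty$ gives $\rho_*\le2/a-2$. The last assertion follows in the same way from Theorem 2. □

The strategy never returns to a region it has left. The final section of [6] raises the concern that such schemes are too aggressive. Theorem 4 shows that, for the robust exponent, nothing is lost.

The following corollaries are proved in Appendix E. The first is the promised form of the concentration principle.

**Corollary 1.** *Let $\rho<\infty$. Then $a(\mathcal F)$ exceeds the passive exponent if and only if, for some $c>0$,*

$$\limsup_{\varepsilon\to0}\frac{\log(1+H(\varepsilon,\varepsilon^c))}{\log(1/\varepsilon)}<\rho .$$

**Corollary 2.** *If $\mathcal F$ has the same finite entropy exponent in $L_1(\mu)$ and $L_2(\mu)$, then $a(\mathcal F)$ equals the passive exponent.*

This requires no construction adapted to the class. It applies, for instance, to Hölder balls and to balls in $W^s_p([0,1]^d)$ with $s>d/p$, whose entropy exponents agree in the two norms [4].

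**Corollary 3.** *If $\phi:[0,1]^k\to[0,1]$ is Lipschitz, then the class $\{\phi(f_1,\dots,f_k):f_i\in\mathcal F_i\}$ has robust active exponent at least $\min_ia(\mathcal F_i)$.*

Corollary 3 uses the converse in an essential way. Strategies for the separate classes cannot simply be combined, because the $f_i$ are not observed separately.

In the distribution-free setting, layouts drop out of the statement.

**Corollary 4.** *Let $\bar R_n(\mathcal F,\kappa)$ be the supremum, over finitely supported probability measures $\mu$, of the quantity in Definition 2 for the single layout $\nu=\mu$. Let $\bar K(\varepsilon)$ be the supremum of $K(\varepsilon)$ over the same measures, and let $\bar\rho_*$ be its growth exponent. Then the exponent of $\bar R_n$, defined as in Definition 2, is $2/(2+\bar\rho_*)$.*

### 4.3 Examples

Here $\mu$ is Lebesgue measure on $[0,1]^d$. The calculations are in Appendix F.

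**Piecewise smooth functions.** Let $d\ge2$. Suppose that each $f$ has an exceptional set meeting at most $\beta2^{(d-1)k}$ dyadic cubes of side $2^{-k}$, for every $k\ge0$. Suppose also that, on every dyadic cube $Q$ missing this set, $f$ is uniformly within $c_0(\operatorname{diam}Q)^\alpha$ of a polynomial of degree less than $\alpha$. This is the piecewise smooth class of [6], with smoothness understood as it is used in the proofs there. Then

$$\rho_*\le\max\{d/\alpha,\ 2(d-2)\}.$$

For $\beta$ large enough, the lower bounds in [6, Theorems 3 and 4] apply, so

$$a(\mathcal F)=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac1{d-1}\Big\}.$$

Those lower bounds hold for $\nu=\mu$ and $t\in\mathcal F$. Hence this is also the exponent in the original model, as conjectured in [6]. For piecewise constant functions we get $1/(d-1)$, uniformly over the class and with no condition on cusps.

**Dust.** Let $d\ge2$. For $h=2^{-k}$ with $k\ge1$, divide the cube into $h^{-(d-1)}$ columns, each made of $1/h$ cubes of side $h$. Consider the indicators of sets consisting of one cube from each column, for any $k$.

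These sets have perimeter at most $2d$, and the class has $\rho=2(d-1)$, like the piecewise constant class. However, $\rho_*=\rho$, so its robust active exponent is only $1/d$. Neither the entropy exponent nor a bound on the perimeter decides whether active learning helps.

The last example shows that Theorem 4 would be false for a single layout, even with the oracle inequality.

**Proposition 1.** *There is a class on $[0,1]$ with $\rho=\rho_*=2$, and hence $a(\mathcal F)=1/2$, for which a strategy on the layout $\nu=\mu$ satisfies*

$$\mathbb E\|\hat t-t\|^2\le C\inf_{f\in\mathcal F}\|t-f\|^2+C\,\frac{\log n}n\qquad\text{for all }t\text{ and all }n\ge4.$$

## 5 Final Remarks and Open Questions

For robust strategies, spatial concentration of entropy is the only source of a better exponent, up to the parametric rate. For a single layout, Theorem 3 still gives an upper bound for every class, but Proposition 1 shows that it need not be tight.

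Three questions remain. First, exponents above one can occur when the levels of a piecewise constant function are known, and Theorem 4 does not distinguish among them. A local version of the erasure entropy is a natural candidate. Second, we have not determined whether the subpolynomial loss in Theorem 1 is necessary for real-valued classes. Third, the strategy searches over covers and is not computationally efficient in general.

## A The Leave-One-Out Lemma

**Lemma 1.** *Let $B$ have measure $b>0$, and let $g_0,g$ be functions. Let $0<h\le1$ and $D,\theta,p,R>0$. Let $\mathcal T$ be a finite nonempty set of functions such that, for each $t\in\mathcal T$,*

$$(t-g)/h\ \text{ is integer-valued on }B,\qquad \mu\{x\in B:t(x)\ne g(x)\}\le p .$$

*For $n\ge1$, put $m=\lceil6144\,nD^2/(\sigma^2\theta)\rceil$. Suppose that some strategy with $n$ observations on the layout $\nu_{B,m}$ has risk at most $R$ for every $t\in\mathcal T$.*

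*Then there is a family of pairs $(S,g')$ with $S\subseteq B$, of log-size at most*

$$\log(1+\log_2|\mathcal T|)+\frac{6mp}b\log\frac{3m}h,\tag{2}$$

*such that every $t\in\mathcal T$ has a member satisfying*

$$\mu(E_t\setminus S)\le\theta b,\qquad\int_{E_t\cap S}(t-g')^2d\mu\le24R,\tag{3}$$

*where $E_t=\{x\in B:|t(x)-g_0(x)|\le D\}$.*

*Proof.* We may assume that the strategy's output lies in $[0,1]$. Put $s=\sigma^2/(64D^2)$, so that $m\ge96n/(s\theta)$.

*The decoder.* A *context* $c$ consists of sites $u_1,\dots,u_{m-1}\in B$ together with a value in $[0,1]$ at each site. Let $B_c$ be $B$ with these sites removed.

For $x\in B_c$ and $y\in[0,1]$, run the strategy on the sites $u_1,\dots,u_{m-1},x$. Let the observations have the recorded means at the $u_i$ and mean $y$ at $x$. Denote the law of this run by $P_{c,x,y}$. Let $T$ be the number of observations taken at $x$, and let $Z$ be the estimate at $x$.

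Define a pair $(S_c,g_c)$ as follows. Each site $u_i$ belongs to $S_c$, and $g_c(u_i)$ is its recorded value. For $x\in B_c$, let

$$x\in S_c\iff P_{c,x,g_0(x)}(T>s)\le\tfrac18,$$

and let $g_c(x)$ be the smallest median of $Z$ under $P_{c,x,g_0(x)}$. Set $g_c=0$ outside $B$.

*Symmetry.* Fix $t\in\mathcal T$, and let $c$ be the random context $(U_i,t(U_i))_{i<m}$.

Let $T_i$ be the number of observations at $U_i$ if $U_i$ differs from all other sites, and zero otherwise. The strategy sees the sites only through $\nu_{B,m}$, so the $T_i$ are exchangeable. Their sum is at most $n$, so $\mathbb ET_m\le n/m$. By the same symmetry, the risk equals $b\,\mathbb E(\hat t(U_m)-t(U_m))^2$. Therefore

$$\mathbb E_c\int_{B_c}E_{c,x,t(x)}[T]\,d\mu(x)\le\frac{bn}m,\qquad \mathbb E_c\int_{B_c}E_{c,x,t(x)}\big[(Z-t(x))^2\big]\,d\mu(x)\le R.\tag{4}$$

*Coupling.* Let $x\in E_t\cap B_c$. Compare the runs with means $g_0(x)$ and $t(x)$ at $x$. Generate the potential observations at every site in advance. By Pinsker's inequality, the laws of the first $\lfloor s\rfloor$ observations at $x$ are within total variation distance $\sqrt sD/(2\sigma)=1/16$.

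Couple these observations maximally, and use the same internal randomness and the same observations at all other sites. With probability at least $15/16$, the two runs then agree until they stop or request observation number $\lfloor s\rfloor+1$ at $x$.

If $x\notin S_c$, it follows that $P_{c,x,t(x)}(T>s)\ge1/16$. Hence $E_{c,x,t(x)}[T]\ge s/16$.

If $x\in S_c$, the two outputs agree with probability at least $1-1/16-1/8>3/4$. Each of the events $\{Z\ge g_c(x)\}$ and $\{Z\le g_c(x)\}$ therefore has probability at least $1/4$ under $P_{c,x,t(x)}$. Hence

$$(g_c(x)-t(x))^2\le4E_{c,x,t(x)}\big[(Z-t(x))^2\big].$$

Combining the two cases with (4) gives

$$\mathbb E_c\,\mu(E_t\setminus S_c)\le\frac{16bn}{ms}\le\frac{\theta b}6,\qquad\mathbb E_c\int_{E_t\cap S_c}(t-g_c)^2d\mu\le4R .$$

*Counting.* The number $N$ of indices $i<m$ with $t(U_i)\ne g(U_i)$ has mean at most $mp/b$. Apply Markov's inequality three times. With probability at least $1/2$, the pair $(S_c,g_c)$ satisfies (3) and $N\le6mp/b$.

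Take $\lfloor\log_2|\mathcal T|\rfloor+1$ independent copies of the list of sites. By a union bound, there is a realization in which every $t\in\mathcal T$ succeeds for at least one copy. Fix such a realization.

At each site, the value lies in $(g(U_i)+h\mathbb Z)\cap[0,1]$, which has at most $2/h$ elements. So each copy supports at most $(1+2m/h)^{6mp/b}$ contexts with $N\le6mp/b$. The pairs decoded from these contexts form the required family. □

## B Proof of Theorem 1

Write $n(\delta)=\lfloor M/\delta^2\rfloor$ and $Q=100\kappa$. We use

$$Q^L\le r,\qquad r^L\varepsilon\ge1,\qquad 8L^2\le r,\qquad 4.6L\le\log r .$$

**A finite net.** Consider the layout $\nu=\mu$ with $n(\varepsilon)$ observations. Suppose that $N$ members of $\mathcal F$ have mutual distances greater than $4\varepsilon$. By Markov's inequality, the strategy identifies each of them with probability at least $3/4$.

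By the chain rule, the Kullback–Leibler divergence between any two of the corresponding transcript laws is at most $n(\varepsilon)/(2\sigma^2)$. Fano's inequality gives $\log N\le1+n(\varepsilon)/\sigma^2$. Thus $\mathcal F$ has a finite $4\varepsilon$-net $\mathcal F_0\subseteq\mathcal F$ with

$$\log(1+\log_2|\mathcal F_0|)\le C\log(M/\varepsilon).\tag{5}$$

**Lemma 2.** *Let $B_0$ have measure $b_0>0$. There is a family of pairs $(S,g)$ with $S\subseteq B_0$ and $\mu(S)\ge b_0/2$, of log-size at most*

$$Cb_0^{-1}r^5(\log r)^4M\log M,$$

*such that every $f\in\mathcal F_0$ satisfies $\int_S(f-g)^2d\mu\le r^2\varepsilon^2$ for some member.*

*Proof.* We describe $f$ by a sequence of states $(B,g)$ with shrinking sets $B$, starting from $(B_0,0)$. Each state is chosen from a family determined by the earlier states. The log-size of the final family is then at most the sum of the bounds for the individual steps.

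*Passes.* The steps are grouped into passes, indexed by $\delta=1,r^{-1/2},r^{-1},\dots$, for as long as $\delta\ge r\varepsilon$. There are at most $2L$ passes. A pass begins at a state $(B,g_0)$ with

$$\int_B(f-g_0)^2d\mu\le\delta^2.\tag{6}$$

It ends at a state with squared error at most $\delta^2/r$. After the last pass, the squared error is therefore at most $r^2\varepsilon^2$. Within a pass, $g_0$ is kept fixed, and (6) remains true as $B$ shrinks.

*Steps within a pass.* Put

$$e_j^2=Q^j\delta^2/r^2,\qquad h_j=r^{j-1}\delta/\sqrt{b_0}.$$

After $j$ steps we maintain

$$\int_B\min\{|f-g|,h_j\}^2d\mu\le e_j^2.\tag{7}$$

This holds for $j=0$ because $b_0h_0^2=e_0^2$.

The pass stops as soon as $h_j\ge1$. This happens after at most $L$ steps, since $h_0\ge\varepsilon$. At that point the truncation in (7) has no effect, and the squared error is at most $Q^L\delta^2/r^2\le\delta^2/r$, as required. Note also that $\varepsilon\le e_j\le1$ for $0\le j\le L$.

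We show below that each step removes a set of measure at most $2b_0/r$. There are at most $2L^2$ steps in total, so $b=\mu(B)\ge b_0/2$ throughout.

*One step.* Suppose that (7) holds, with $h=h_j<1$ and $e=e_j$. Define $t_f=f$ outside $B$. On $B$, obtain $t_f-g$ by rounding $f-g$ toward zero to a multiple of $h$.

Then $t_f$ takes values in $[0,1]$, and $|t_f-f|\le\min\{|f-g|,h\}$ on $B$. By (7),

$$\|t_f-f\|^2\le e^2,\qquad\mu\{x\in B:t_f\ne g\}\le e^2/h^2 .$$

By hypothesis, on each basic layout some strategy with $n(e)$ observations has risk at most $\kappa e^2+e^2\le2\kappa e^2$ for all such $t_f$. Apply Lemma 1 to the functions $t_f$, with $f$ ranging over the members of $\mathcal F_0$ that lead to the current sequence of states. Use

$$p=e^2/h^2,\qquad R=2\kappa e^2,\qquad D=2r^2h,\qquad\theta=1/r .$$

The next state is a pair $(S,g')$ satisfying (3) for $t_f$.

To check its properties, let $E=\{x\in B:|f-g_0|\le r^2h\}$. Since $|t_f-f|\le h$, we have $E\subseteq E_{t_f}$. By (6) and $h\ge h_0$,

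$$\mu(B\setminus E)\le\frac{\delta^2}{r^4h^2}\le\frac{b_0}{r^2}.$$

Hence $\mu(B\setminus S)\le b/r+b_0/r^2\le2b_0/r$. Moreover,

$$\begin{aligned}\int_S\min\{|f-g'|,rh\}^2d\mu&\le2\int_{E\cap S}(t_f-g')^2d\mu+2\|t_f-f\|^2+r^2h^2\mu(B\setminus E)\\&\le96\kappa e^2+2e^2+\delta^2/r^2\ \le\ Qe^2 .\end{aligned}$$

This is (7) for $j+1$.

*Size of the family.* In Lemma 1 we have $m\le1+CMr^5h^2/e^2$. Since $e_j^2/h_j^2=b_0(Q/r^2)^j\le1$, it follows that

$$mp/b\le CMr^5/b_0 .$$

Also $\log(3m/h)\le C\log(Mr/\varepsilon)$, because $h,e\in[\varepsilon,1]$. By (2) and (5), one step contributes at most $Cb_0^{-1}Mr^5\log(Mr/\varepsilon)$.

There are at most $2L^2$ steps. The bounds $\log(1/\varepsilon)\le L\log r$ and $L\le\log r$ complete the proof. □

**Completing the cover.** Fix $v\in(0,1]$. Apply Lemma 2 to $\mathcal X$, then to the part left undescribed, and so on. Continue while the undescribed part has measure greater than $\max\{v,\varepsilon^2\}$.

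Each round at least halves this measure. The number of rounds is therefore at most

$$1+2\log_2(1/\varepsilon)\le1+3L\log r\le(\log r)^2.$$

Each round contributes at most $Cv^{-1}r^5(\log r)^4M\log M$ to the log-size.

At the end, erase the remaining set if its measure is at most $v$. Otherwise its measure is at most $\varepsilon^2$, and we use the value zero on it. Gluing the pieces gives a partial function with error at most $(r\log r+1)\varepsilon$ for $f\in\mathcal F_0$.

Passing from $\mathcal F_0$ to $\mathcal F$ adds $4\varepsilon$, and $r\log r+5\le r^2$. Thus

$$vH(r^2\varepsilon,v)\le Cr^5(\log r)^6M\log M\le Cr^6M\log M$$

for every $v$. □

## C Proof of Theorem 2

Construct $\mathcal F_0$ as in Appendix B, which used only targets in $\mathcal F$. Let $\Lambda=\lceil\log_2\varepsilon^{-2}\rceil$, and first take $\varepsilon^2\le v\le1/2$.

Starting from $(\mathcal X,0)$ and $\delta^2=1$, we maintain a state $(B,g)$ in which $g$ is $\{0,1\}$-valued and $\int_B(f-g)^2d\mu\le\delta^2$. Write $b=\mu(B)$. While $\delta^2\ge192\varepsilon^2$, apply Lemma 1 to the members of $\mathcal F_0$ that lead to the current state, with

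$$g_0=g,\quad h=D=1,\quad p=\delta^2,\quad R=\frac{\delta^2}{192},\quad n=\Big\lfloor\frac{192M}{\delta^2}\Big\rfloor,\quad\theta=\frac v{\Lambda b}.$$

Here $E_f=B$. Round the resulting $g'$ to $\{0,1\}$, which multiplies the squared error by at most four. The new squared error is at most $96R=\delta^2/2$, and we halve $\delta^2$.

There are at most $\Lambda$ steps, and each erases measure at most $v/\Lambda$. In particular, $b\ge1/2$ throughout. We have $mp/b\le CM\Lambda/v$ and $\log(3m)\le C\log(M/\varepsilon)$. The total log-size is therefore at most $Cv^{-1}M\log^3(M/\varepsilon)$, and the final squared error is below $192\varepsilon^2$.

For $v>1/2$, use the cover constructed for $v=1/2$. For $v<\varepsilon^2$, use the cover for $v=\varepsilon^2$ and fill its erased sets with zero. In all cases the error over $\mathcal F$ is at most $(\sqrt{193}+4)\varepsilon\le18\varepsilon$. □

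## D Proof of Theorem 3

If $I$ does not exist, then $n<4Jq$, and the claimed bound exceeds one for a suitable $C$. Otherwise the strategy uses at most $JIq4^I\le n$ observations, and maximality of $I$ gives $4^{-I}\le CJ\log^2n/n$.

**Estimating the loss.** An average at a point $x$ of type $i$ differs from $t(x)$ by more than $2^{-i-1}$ with probability at most $2e^{-q/(8\sigma^2)}\le2n^{-3}$. Outside an event of probability $2n^{-2}$, this happens at no sampled point.

Condition on $\nu$ and on the steps before step $j$. Write

$$w_j=4^{-I}\nu(A_{j-1}),\qquad\ell_j(S,g)=\int_{A_{j-1}\cap S}(t-g)^2d\nu .$$

Let $Z^-$ count the sampled points in $S$ with $|t-g|>2^{1-i}$, and let $Z^+$ count those with $|t-g|>2^{-i-1}$. When all averages are accurate, $Z^-\le Z_j(S,g)\le Z^+$.

For $u\in[0,1]$,

$$\sum_{i=1}^I4^{-i}\mathbf 1\{u>2^{-i-1}\}\le6u^2,\qquad\sum_{i=1}^I4^{-i}\mathbf 1\{u>2^{1-i}\}\ge\frac{u^2}{16}-4^{-I}.$$

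The first bound is a geometric sum. For the second, keep the first nonzero term, if there is one. Integrating gives $w_j\mathbb EZ^+\le6\ell_j$ and $w_j\mathbb EZ^-\ge\ell_j/16-w_j$.

A sum $Z$ of independent indicators satisfies

$$P(Z\ge2\mathbb EZ+x)\le e^{-x},\qquad P(Z\le\tfrac12\mathbb EZ-x)\le e^{-x}.\tag{8}$$

Take $x_j=\log|\mathcal G_j|+2\log n$, and use a union bound. Outside an event of total probability at most $4/n$, all steps and all $(S,g)\in\mathcal G_j$ satisfy

$$\frac{\ell_j(S,g)}{32}-w_j(x_j+1)\le w_jZ_j(S,g)\le12\ell_j(S,g)+w_jx_j.\tag{9}$$

**Summing over the steps.** Fix $f\in\mathcal F$, and let $(S_j^*,g_j^*)\in\mathcal G_j$ cover $f$. These pairs do not depend on $\nu$. By (9) and the selection rule,

$$\ell_j(S_j,g_j)+\lambda\theta^{-j}\nu(A_j)\le384\,\ell_j(S_j^*,g_j^*)+\lambda\theta^{-j}\nu(\mathcal X\setminus S_j^*)+64w_j(x_j+1).$$

Since $\log|\mathcal G_j|\le K\theta^{-j}$, the last term is at most $\lambda\theta^{-(j-1)}\nu(A_{j-1})$. These terms telescope when we sum over $j$.

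Also $\lambda\theta^{-J}=\lambda n\ge1$, so the remaining term $\lambda\theta^{-J}\nu(A_J)$ pays for the error on the last region. If the strategy stops early, that region is $\nu$-null. Hence, on the event (9),

$$\|\hat t-t\|_\nu^2\le\lambda+\sum_{j=1}^J\Big[384\int_{S_j^*}(t-g_j^*)^2d\nu+\lambda\theta^{-j}\nu(\mathcal X\setminus S_j^*)\Big].$$

Take expectations and use $\mathbb E\nu\le\mu$. The loss is at most one on the exceptional event, so the risk is at most

$$768J(\|t-f\|^2+\varepsilon^2)+(J+1)\lambda+4/n .$$

Substituting the value of $\lambda$ proves the theorem. □

## E Proofs of the Corollaries

**Corollary 1.** By Theorem 4 and Section 3.1, a gain occurs exactly when $\rho_*<\rho$.

If $\rho_*<\rho$, use $H(\varepsilon,\varepsilon^c)\le\varepsilon^{-c}K(\varepsilon)$ with $0<c<\rho-\rho_*$. For the other direction, split the supremum defining $K$ at $v=\varepsilon^c$ to get

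$$K(\varepsilon)\le\max\{H(\varepsilon,\varepsilon^c),\ \varepsilon^cH(\varepsilon)\}.$$

Both terms have exponent less than $\rho$. □

**Corollary 2.** We may assume $\rho>0$. Fix $\gamma\in(0,1)$. Along a sequence $\eta\to0$, the class contains $\exp(\eta^{-\rho+o(1)})$ functions at mutual $L_1$ distances greater than $\eta$.

Put $\delta=\eta^{1-\gamma}$. Since $H(\delta)\le\eta^{-\rho(1-\gamma)+o(1)}$, a single $L_2$ ball of radius $\delta$ still contains $\exp(\eta^{-\rho+o(1)})$ of them.

Let $v=(\eta/4\delta)^2$. Suppose that one member of an $(\eta/4,v)$-cover served two functions in this ball. By the Cauchy–Schwarz inequality, their $L_1$ distance would be at most $\eta/2+2\delta\sqrt v=\eta$, a contradiction. Hence $K(\eta/4)\ge\eta^{2\gamma-\rho+o(1)}$ along the sequence. Letting $\gamma\to0$ gives $\rho_*=\rho$. □

**Corollary 3.** Take an $(\varepsilon,v/k)$-cover of each $\mathcal F_i$. For each choice of one member from each cover, intersect the sets and apply $\phi$ to the functions. This shows that the combined class satisfies $K(C_\phi\varepsilon)\le k\sum_iK_{\mathcal F_i}(\varepsilon)$. Now apply Theorem 4 to all $k+1$ classes. □

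**Corollary 4.** The upper bound is Theorem 3 with $\nu=\mu$.

For the converse, fix a finitely supported $\mu$. A basic layout then takes finitely many values. For each value $\nu$, use a nearly optimal strategy for the design measure $\nu/\nu(\mathcal X)$. Multiplying its oracle inequality by $\nu(\mathcal X)$ and taking expectations gives $R_n^0\le\bar R_n$.

Theorem 1 therefore bounds $K$ uniformly in $\mu$. The proof of Theorem 4 now applies to $\bar K$. □

## F Calculations for the Examples

Constants in this appendix may depend on the parameters of the class.

**Piecewise smooth functions.** Let $\varepsilon^2\le v\le1$, and let $k\ge0$ be least with $\beta2^{-k}\le v$. Erase the cubes of side $2^{-k}$ that meet the exceptional set.

The rest is tiled by maximal dyadic cubes missing that set. There are $O(1+\sum_{i<k}2^{(d-1)i})=O(v^{-(d-1)})$ of them. Subdividing until all sides are at most $\varepsilon^{1/\alpha}$ adds $O(\varepsilon^{-d/\alpha})$ cubes.

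Each cube, together with a polynomial approximating $f$ on it to accuracy $O(\varepsilon)$, can be specified with $O(\log(1/\varepsilon))$ bits. Truncate the polynomials to $[0,1]$. For $v<\varepsilon^2$, use the construction for $v=\varepsilon^2$ and fill the erased set with zero. It follows that

$$K(C\varepsilon)\le C\big(\varepsilon^{-d/\alpha}+\varepsilon^{-2(d-2)}\big)\log(1/\varepsilon).$$

Piecewise constant functions satisfy this bound for every $\alpha$. For them, $\rho\le\rho_*+2\le2(d-1)$, and equality follows from the passive lower bound in [6, Theorem 2].

**Dust.** Functions with $h\le\varepsilon^2$ are within $\varepsilon$ of zero. Counting the others gives $H(\varepsilon)\le C\varepsilon^{-2(d-1)}\log(1/\varepsilon)$.

For the lower bound, fix $h\le1/128$ and put $N=h^{-(d-1)}$. Let $(S,g)$ erase measure at most $1/64$, and suppose that it approximates some function at scale $h$ with squared error at most $h/16$. Then $\mu(S\cap\{g\ge1/2\})\le2h$.

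Call a cube *free* if at least half of it is erased or has $g\ge1/2$. At most a fraction $1/16$ of the cubes are free. A selected cube that is not free contributes at least $h^d/8$ to the squared error. So every function at scale $h$ covered by $(S,g)$ selects at least $N/2$ free cubes.

By (8), a uniformly random selection does so with probability at most $e^{-3N/8}$. Hence $H(\sqrt h/4,1/64)\ge3N/8$, and $\rho_*=\rho=2(d-1)$.

**Proof of Proposition 1.** For $j\ge1$, let $I_j=[4^{-j},2\cdot4^{-j})$. Divide each of $I_j$ and $[1/2,1]$ into $4^j$ equal intervals. For $w\in\{0,1\}^{4^j}$, let $f_{j,w}$ equal $w_i$ on the $i$th interval of $I_j$, equal $2^{-j}w_i$ on the $i$th interval of $[1/2,1]$, and vanish elsewhere. Let $\mathcal F$ consist of all these functions.

Since $\|f_{j,w}\|^2\le\frac32\,4^{-j}$, counting gives $H(\varepsilon)=O(\varepsilon^{-2})$. The Varshamov–Gilbert bound gives $2^{4^j/8}$ functions at mutual $L_1$ distances at least $2^{-j}/16$. Both entropy exponents therefore equal $2$, and Corollary 2 gives $\rho_*=2$.

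On the layout $\nu=\mu$, split half of the budget equally among the intervals $I_j$ with $4^j\le n$. Sample each uniformly, and fit $w$ by least squares to obtain $\hat f_j$. We have

$$\|f_{j,w}-f_{j,w'}\|^2=\tfrac32\int_{I_j}(f_{j,w}-f_{j,w'})^2 .$$

Applying (1) on $I_j$ and using the triangle inequality therefore gives

$$\mathbb E\|\hat f_j-t\|^2\le C\min_w\|f_{j,w}-t\|^2+C\,\frac{\log n}n .$$

For $4^j>n$, we have $\|f_{j,w}\|^2\le3/(2n)$. Use the other half of the budget, sampled uniformly on $[0,1]$, to choose by least squares among zero and the $\hat f_j$. A second application of (1) finishes the proof. □
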